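# No Spurious Local Minima in Lightly Regularized ReLU Decomposition of Planted Gaussian Matrices of Intermediate Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU-based nonlinear matrix decomposition seeks a low-rank matrix whose positive part is a given sparse matrix $M\in\mathbb R^{m\times n}$. We study the global landscape of its Tikhonov-regularized model for planted data $M=\max(0,X^*)$. Here $X^*$ is a product of Gaussian factors of inner dimension $k$, shifted to give any fixed density $p\le 1/2$, and $C\log(m+n)\le k\le\min(m,n)^{1/C}$. We prove that, with high probability, every local minimum is global when the search rank is exact and the regularization weight lies in a polynomial range of small values. Under the same conditions, the alternating partial Bregman method, with a small generic shift of the regularizer and a generic step size, converges arbitrarily close to the optimum from almost every start. At the exact rank, unregularized alternating minimization converges linearly to $X^*$ from every polynomially bounded start. No bound on the restricted condition number of the loss is assumed. The proof shows that nearly stationary matrices are essentially affine functions of the hidden factors.

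## 1 Introduction

Many nonnegative sparse matrices have high rank, yet are the positive part of a low-rank matrix. Saul [1] proposed to find such a representation by solving

$$\min_{X,W}\ \tfrac12\|W-X\|_F^2\quad\text{s.t.}\quad \operatorname{rank}X\le r,\ \ \max(0,W)=M. \tag{1}$$

This is known as ReLU-based nonlinear matrix decomposition (ReLU-NMD). Seraghiti et al. [2] substituted $X=UV$, with $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{r\times n}$. Wang, Cui and Han [3] added a Tikhonov term:

$$\min_{U,V,W}\ \Phi(U,V,W):=\tfrac12\|W-UV\|_F^2+\tfrac\eta2\big(\|U\|_F^2+\|V\|_F^2\big)\quad\text{s.t.}\quad\max(0,W)=M. \tag{2}$$

Wang, Qu, Cui and Han [4] allowed general regularizers and introduced an alternating partial Bregman method (NMD-APB) and its accelerated version. Their analysis shows that bounded iterates converge to a critical point. Gillis, Porcelli and Seraghiti [5] proved that limit points of block coordinate methods are stationary. Such methods are now used at a large scale [6]. Stationarity, however, does not say whether the decomposition found is a good one.

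We address this question for planted data. Fix $\tau\ge0$, let $a_1,\dots,a_m,b_1,\dots,b_n$ be independent $N(0,I_k)$ vectors, and set

$$X^*_{ij}=\langle a_i,b_j\rangle-\tau\sqrt k,\qquad M=\max(0,X^*). \tag{3}$$

The rank of $X^*$ is $r_*=k$ if $\tau=0$, and $r_*=k+1$ otherwise. The fraction of nonzeros in $M$ is close to $p=\mathbb P(N(0,1)>\tau)$. The case $\tau=0$ is the usual synthetic test [2], and large $\tau$ gives sparse data.

The closest earlier work is by Liu et al. [7]. They consider a symmetric planted problem in which the zeros are discarded. For Gaussian factors of rank at most $\frac12\log n$, they prove geodesic strong convexity near the solution. Their experiments show that the global landscape of that problem is not benign.

General landscape theorems do not cover (2). The theorem of Ge, Lee and Ma [8] for matrix completion needs a sampling pattern independent of the matrix. McRae and Zhang [9] treat convex losses with Tikhonov-regularized factors. At the exact rank they need a restricted condition number below $3$, and they show that this is sharp for every regularization weight. McRae [10] goes beyond restricted isometry for linear measurements. The loss obtained from (1) by eliminating $W$ is flat along individual negative entries. Even along the all-ones matrix, its curvature varies from about $p$ to $1$. Table 1 summarizes these results.

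**Table 1.** Guarantees discussed in Section 1.

| Work | Setting | Conclusion |
|---|---|---|
| [4, 5] | ReLU-NMD, arbitrary data | Stationarity |
| [7] | Symmetric planted data, zeros discarded | Local strong convexity |
| [8] | Completion, independent sampling | Benign landscape |
| [9] | Exact rank, restricted condition number below 3 | Benign landscape |
| This paper | Model (2), data (3), conditions below | Benign landscape at every fixed density |

**Contribution.** Fix an integer $\kappa\ge3$, put $\nu=\eta/\sqrt{mn}$, and suppose that $C\log(m+n)\le k\le\min(m,n)^{1/C}$. Throughout, $c$ and $C$ are positive constants depending only on $\tau$ and $\kappa$. The results hold with high probability.

- **(i) Landscape.** If $r=r_*$ and $k^{2-\kappa}\le\nu\le c/\sqrt k$, every local minimizer of (2) is global. If $r_*\le r\le k^\kappa$ and $\nu\ge k^{2-\kappa}$, every local minimizer satisfies $\|UV-X^*\|_F\le C\eta\sqrt r$ (Theorem 2).
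- **(ii) Algorithms.** Under the first set of conditions in (i), NMD-APB converges arbitrarily close to the optimum from almost every start, given a small generic shift of the regularizer and a generic step size (Theorem 3). For $r=r_*$, alternating minimization for (1) converges linearly to $X^*$ from every polynomially bounded start (Theorem 4).
- **(iii) Method.** These results follow from one global descent inequality (Theorem 1). We view a nearly stationary $X$ as a function of $(a_i,b_j)$ and show that it is essentially affine in $a_i$. Such matrices form a linear space that contains $X^*$ and consists of matrices of rank at most $k+1$. On this space the problem is convex.

Section 2 collects definitions and tools, and Section 3 describes the algorithms. Section 4 states the descent inequality and derives the main theorems. Section 5 proves the inequality, and Section 6 concludes.

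## 2 Preliminaries

A *kernel* is a square-integrable function on a product of two probability spaces, also viewed as an integral operator. We use two settings.

- **Matrices.** Both index sets carry the uniform probability measure. Thus $\|X\|=\|X\|_F/\sqrt{mn}$, and singular values are divided by $\sqrt{mn}$.
- **Gaussian kernels.** These are functions $X(a,b)$ of independent $a,b\sim N(0,I_k)$. Here $X^*(a,b)=\langle a,b\rangle-\tau\sqrt k$.

In both settings, $\|\cdot\|$ and $\|\cdot\|_q$ are the $L^2$ and $L^q$ norms, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the operator and nuclear norms. For a matrix, $\|X\|_{\rm rc}$ is the largest root mean square of a row or column. We write $\Omega=\{X^*>0\}$, and $1_\Omega Z$ is a pointwise product. For a projection $P$, let $P^\perp=I-P$.

**Definition 1** (residual). Let $g(y,x)=y$ for $x>0$, and $g(y,x)=\max(0,x+y)$ for $x\le0$. Put

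$$G(X)=g(X-X^*,X^*),\qquad W(X)=X-G(X).$$

Then $W(X)$ equals $M$ on $\Omega$ and $\min(0,X)$ elsewhere, so it solves the $W$-subproblem. Checking signs shows that $g(y,x)$ lies between $0$ and $y$, and that

$$1_{x>0}(y-y')^2\le\big(g(y,x)-g(y',x)\big)(y-y')\le(y-y')^2, \tag{4}$$

$$|g(y,x)-y1_{x>0}|\le|y|1_{|x|\le|y|},\qquad |g(y,x)-g(y,x')|\le|y|\min\Big(1,\frac{|x-x'|}{|x|}\Big). \tag{5}$$

For $y>0$ and $x,x'\le0$, the last bound holds because $\min(y,s)/s$ decreases in $s>0$. By (4), both $G$ and $W$ are $1$-Lipschitz.

**Definition 2** (gain). Let $\mathcal H$ be a tensor product of two finite-dimensional function spaces, and let $\mathcal R$ be its set of kernels of rank at most $r$. For matrices, $\mathcal H=\mathbb R^{m\times n}$. The gain at $X\in\mathcal R$ is

$$\Gamma(X)=\|G(X)\|^2-\operatorname{dist}^2(W(X),\mathcal R)=\max_{X'\in\mathcal R}\big\{2\langle G(X),X-X'\rangle-\|X-X'\|^2\big\}. \tag{6}$$

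It measures the improvement from one exact update of $X$ with $W$ fixed.

**Lemma 1.** *Let $X\in\mathcal R$, $\Delta=X-X^*$, $\delta=\|\Delta\|$ and $G=G(X)$. Let $P,Q$ project onto the column and row spaces of $X$, and let $0\le\xi\le1$.*

*(i) If $X+sZ\in\mathcal R$ for all real $s$, then $|\langle G,Z\rangle|\le\Gamma(X)^{1/2}\|Z\|$. For every $Z\in\mathcal H$,*

$$|\langle G,Z-P^\perp ZQ^\perp\rangle|\le2\Gamma(X)^{1/2}\|Z\|. \tag{7}$$

*(ii) If $X'\in\mathcal R$ and $\|X'-X\|\le\xi\delta$, then $|\Gamma(X')-\Gamma(X)|\le6\xi\delta^2$.*

*(iii) If $\mu>0$, $\langle G,\Delta\rangle\ge\mu\delta^2$ and $\operatorname{dist}(X-\mu\Delta,\mathcal R)\le\xi\delta$, then $\Gamma(X)\ge(\mu^2-3\xi)\delta^2$.*

*(iv) If the nonzero singular values of $X'$ are at least $\sigma$, then $\|P^\perp X'Q^\perp\|_*\le\|X-X'\|^2/\sigma$.*

*Proof.* For (i), optimize over $s$ in (6), and apply the result to $PZ$ and $P^\perp ZQ$.

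For (ii), the quantities $\|G(\cdot)\|$ and $\operatorname{dist}(W(\cdot),\mathcal R)$ are $1$-Lipschitz. They are at most $\delta$ at $X$ and at most $2\delta$ at $X'$.

For (iii), we have $\|W(X)-(X-\mu\Delta)\|^2\le\|G\|^2-\mu^2\delta^2\le\delta^2$. Now use the triangle inequality.

For (iv), write $P^\perp X'Q^\perp=P^\perp(X'-X)(X')^+(X'-X)Q^\perp$, where $(X')^+$ is the pseudoinverse. ∎

### 2.1 Gaussian kernels

Let $\mathcal P_D$ be the polynomials of degree at most $D$ on $\mathbb R^k$, and let $\mathcal H_D=\mathcal P_D\otimes\mathcal P_D$. Let $\Pi_j$ project onto Hermite degree $j$, and define $\Pi_{\le j}$ and $\Pi_{\ge j}$ accordingly. A projection acts on $a$ from the left and on $b$ from the right. As an operator, $X^*=\Pi_1-\tau\sqrt k\,\Pi_0$. We write $\hat b=b/|b|$, and $b'$ denotes an independent copy of $b$.

We use three standard facts; see, for example, [13].

- **Hypercontractivity.** For $u\in\mathcal P_D$ and $q\ge2$, $\|u\|_q\le(q-1)^{D/2}\|u\|$. Minkowski's inequality extends this to vector-valued $u$.
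- **Poincaré's inequality.** For $z\sim N(0,1)$, $\operatorname{Var}u(z)\le\mathbb E\,u'(z)^2$.
- **Mehler's formula.** If $a,\tilde a$ are standard Gaussian vectors with correlation $t$, then $\mathbb E\,u(a)u(\tilde a)=\sum_jt^j\|\Pi_ju\|^2$.

For a fixed unit vector $w$ and fixed $q$, we also have $\|\langle w,\hat b\rangle\|_q=O(k^{-1/2})$. Finally, the singular values of any kernel satisfy

$$\sum_i\sigma_i(K)^4=\mathbb E_{b,b'}\langle K(\cdot,b),K(\cdot,b')\rangle^2. \tag{8}$$

The next lemma is in the spirit of the linearization of kernel matrices [11].

**Lemma 2.** *Suppose $K(\cdot,b)$ has norm at most $s(b)$ and depends only on the projection of $a$ onto a subspace $E_b$. Let $\chi(b,b')$ be the largest inner product between unit vectors of $E_b$ and $E_{b'}$. Then every finite-rank $Z$ satisfies*

$$|\langle K,\Pi_{\ge2}Z\rangle|\le\big(\operatorname{rank}Z\cdot\mathbb E[s(b)^2s(b')^2\chi^4]\big)^{1/4}\|Z\|.$$

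*Proof.* The degree-$j$ part of $K(\cdot,b)$ is a tensor in $E_b^{\otimes j}$. Hence the columns of $\Pi_{\ge2}K$ at $b$ and $b'$ have inner product at most $s(b)s(b')\chi^2$ in absolute value. Apply (8) and Hölder's inequality for singular values. ∎

## 3 Algorithms

The first method minimizes exactly over each block of (1).

> **Algorithm 1** (alternating minimization [1]). Choose $X^0$ of rank at most $r$. For $t=0,1,\dots$, let $X^{t+1}$ be a rank-$r$ truncated SVD of $W(X^t)$.

The second is NMD-APB, the method of [4] without extrapolation. Write $Y=(U,V)$, and set

$$F(Y,W)=\tfrac12\|W-UV\|_F^2,\qquad \psi_W(Y)=\tfrac34\|Y\|_F^4+\tfrac12\|W\|_F\|Y\|_F^2.$$

Let $D_\psi(Y',Y)=\psi(Y')-\psi(Y)-\langle\nabla\psi(Y),Y'-Y\rangle_F$. It is known that $\psi_W-F(\cdot,W)$ is convex; see [14] and [4, Proposition 1].

> **Algorithm 2** (NMD-APB [4]). Choose $Y^0$, a step size $\lambda\in(0,1)$ and a center $Y_c$. For $t=0,1,\dots$, set $W=W(U^tV^t)$ and
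> $$Y^{t+1}=\arg\min_Y\ \tfrac\eta2\|Y-Y_c\|_F^2+\langle\nabla_YF(Y^t,W),Y\rangle_F+\tfrac1\lambda D_{\psi_W}(Y,Y^t).$$

**Remark 1.** Model (2) has $Y_c=0$. A small generic center moves the critical points away from the kinks of the ReLU. It is needed only in Theorem 3.

## 4 Landscape and convergence analysis

**Assumption 1.** The data follow (3). The threshold $\tau\ge0$ and the integer $\kappa\ge3$ are fixed. For a sufficiently large $C_0=C_0(\tau,\kappa)$,

$$C_0\log(m+n)\le k\le\min(m,n)^{1/C_0},\qquad r_*\le r\le k^\kappa.$$

**Theorem 1** (global descent inequality). *Under Assumption 1, the following hold with probability at least $1-(m+n)^{-10}$. We have $\|X^*\|_{\rm rc}\le C\sqrt k$ and $\sigma_{r_*}(X^*)\ge3/4$. Moreover:*

*(i) Every $X$ of rank at most $r$ with $\|X\|_{\rm rc}\le k^\kappa$ and $\|X-X^*\|\ge k^{-\kappa}$ satisfies*

$$\Gamma(X)\ge c\|X-X^*\|^2. \tag{9}$$

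*(ii) There are constants $\mu\in(0,1/2]$ and $\delta_*\in(0,\mu/8]$, depending only on $\tau,\kappa$, such that all $X,X'$ of rank at most $r_*$ within distance $\delta_*$ of $X^*$ satisfy*

$$\|1_\Omega(X-X')\|^2\ge\mu\|X-X'\|^2. \tag{10}$$

*If $r=r_*$, every such $X$ also satisfies (9).*

The proof is in Section 5. The rest of this section takes place on the event of Theorem 1.

Call $(U,V)$ a *second-order point* if, with $W=W(UV)$ held fixed, $\Phi(\cdot,\cdot,W)$ has zero gradient and positive semidefinite Hessian at $(U,V)$. Every local minimizer of (2) gives such a point.

**Theorem 2** (no spurious local minima). *Let Assumption 1 hold, and let $\nu=\eta/\sqrt{mn}\ge k^{2-\kappa}$.*

*(i) Every second-order point satisfies $\|UV-X^*\|_F\le C\eta\sqrt r$.*

*(ii) If $r=r_*$ and $\nu\le c/\sqrt k$, all second-order points are global minimizers of (2), and they have the same product $UV=\widehat X$.*

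*Proof.* (i) Let $X=UV$ and $W=W(X)$. The first-order conditions are

$$(W-X)V^T=\eta U,\qquad U^T(W-X)=\eta V.$$

For every entry, $(W_{ij}-X_{ij})X_{ij}\le M_{ij}^2/4$. Pairing row $i$ of the first condition with $U_{i:}$ gives $\eta|U_{i:}|^2\le\frac14\sum_jM_{ij}^2\le Ckn$. Likewise $\eta|V_{:j}|^2\le Ckm$. Hence $|X_{ij}|\le Ck/\nu\le k^\kappa/2$.

In this paragraph singular values are unnormalized. The first-order conditions imply $U^TU=VV^T$. If $X=A\Sigma B^T$ is a compact SVD, they then give

$$W=A(\Sigma+\eta I)B^T+S,\qquad A^TS=0,\quad SB=0.$$

Suppose $S\ne0$, and let $x,y$ be its leading singular vectors. Let $o$ be a unit eigenvector of $U^TU$ for its least eigenvalue, which is $\sigma_r(X)$. The Hessian along $(xo^T,oy^T)$ equals $2\sigma_r(X)+2\eta-2\sigma_1(S)$. Thus $\sigma_1(S)\le\sigma_r(X)+\eta$. A best rank-$r$ approximation of $W$ therefore consists of $A(\Sigma+\eta I)B^T$ and $r-\operatorname{rank}X$ components of $S$, each of size at most $\eta$.

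It follows that $\Gamma(X)\le r\nu^2$. Theorem 1(i) gives $\|X-X^*\|\le\max(k^{-\kappa},C\nu\sqrt r)$, which proves (i).

(ii) By (i), the products $X,X'$ of two second-order points lie within $\delta_*$ of $X^*$. Return to normalized singular values. Then $-G(X)=\nu J+S$, where $J=\sqrt{mn}\,AB^T$ satisfies $\|J\|_{\rm op}=1$ and $\langle J,X\rangle=\|X\|_*$, and $\|S\|\le\delta_*$. Since $\sigma_{r_*}(X')\ge1/2$, Lemma 1(iv) gives

$$\langle G(X),X-X'\rangle\le\nu(\|X'\|_*-\|X\|_*)+2\delta_*\|X-X'\|^2.$$

Add the same inequality with $X$ and $X'$ exchanged. By (4) and (10), $\mu\|X-X'\|^2\le4\delta_*\|X-X'\|^2$, so $X=X'$.

Because $U^TU=VV^T$, the objective value is determined by the product. All second-order points thus have the same value. A global minimizer exists by coercivity, and it is one of them. ∎

For Algorithm 2 we use the saddle-avoidance argument of [15], with a generic step size as in [16].

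**Theorem 3** (convergence of Algorithm 2). *Assume the conditions of Theorem 2(ii). For every $\epsilon>0$ there is $\zeta>0$, depending on the data, with the following property. For almost every $Y_c$ with $\|Y_c\|_F<\zeta$, almost every $\lambda\in(0,1)$ and almost every $Y^0$, Algorithm 2 converges to a point satisfying $\|UV-\widehat X\|_F\le\epsilon$.*

*Proof.* Let $\phi(Y)=\Phi(U,V,W(UV))$. Its gradient is locally Lipschitz. It is locally polynomial outside the closed null set $\mathcal K$ on which some entry of $UV$ vanishes.

The critical points of the shifted objective solve $\nabla\phi(Y)=\eta Y_c$. They are bounded for bounded $Y_c$, since

$$\langle\nabla\phi(Y),Y\rangle_F\ge\eta\|Y\|_F^2-\tfrac12\|M\|_F^2.$$

The set $\nabla\phi(\mathcal K)$ is null. By Sard's theorem, for almost every $Y_c$ the critical points lie outside $\mathcal K$ and are nondegenerate. There are then finitely many.

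The Hessian with $W$ held fixed dominates $\nabla^2\phi$ and is continuous in $Y$. As $Y_c\to0$, critical points with $\nabla^2\phi\succeq0$ can therefore accumulate only at second-order points of (2). By Theorem 2, their products are within $\epsilon$ of $\widehat X$ when $\zeta$ is small.

By convexity of $\psi_W-F(\cdot,W)$, each iteration lowers the shifted objective by at least

$$\tfrac12(\lambda^{-1}-1)\|M\|_F\|Y^{t+1}-Y^t\|_F^2,$$

and $M\ne0$ by (10). So the iterates are bounded and their steps tend to zero. The update $Y^+=T_\lambda(Y)$ solves

$$\nabla\psi_W(Y^+)-\nabla\psi_W(Y)+\lambda\eta(Y^+-Y)+\lambda(\nabla\phi(Y)-\eta Y_c)=0.$$

Hence all accumulation points are critical. Since there are finitely many critical points, the iterates converge.

Outside $\mathcal K$, the map $T_\lambda(Y)$ is analytic in $(\lambda,Y)$ for $\lambda\in[0,1]$, and $T_0$ is the identity. By Fubini's theorem, for almost every $\lambda$ its Jacobian is invertible almost everywhere and at every critical point. Preimages of null sets are then null. At a critical point the Jacobian is

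$$I-\lambda(\nabla^2\psi_W+\lambda\eta I)^{-1}\nabla^2\phi.$$

If $\nabla^2\phi\not\succeq0$, it has an eigenvalue greater than $1$. By the center-stable manifold theorem [17, Theorem III.7], the orbits that stay near this point lie on a manifold of positive codimension. The starting points that converge to it therefore form a null set. ∎

Removing the regularizer also removes its bias.

**Theorem 4** (linear convergence of Algorithm 1). *Let Assumption 1 hold with $r=r_*$. For every $X^0$ of rank at most $r$ with $\|X^0\|_{\rm rc}\le k^\kappa/2$, Algorithm 1 satisfies*

$$\|X^t-X^*\|_F^2\le C(1-c)^t\|X^0-X^*\|_F^2\qquad(t\ge0).$$

*Proof.* We have $\|G(X^{t+1})\|^2\le\|G(X^t)\|^2-\Gamma(X^t)$. Whenever (9) holds,

$$c\|X-X^*\|^2\le\Gamma(X)\le\|G(X)\|^2\le\|X-X^*\|^2.$$

The claimed bound therefore holds for as long as the iterates satisfy (9).

A truncated SVD does not increase row or column norms, and $W(X)_{ij}^2\le M_{ij}^2+X_{ij}^2$. Thus $\|X^t\|_{\rm rc}^2\le\|X^0\|_{\rm rc}^2+Ckt$. Theorem 1 then gives (9) for $t\le k$.

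For $t\ge k$ we argue by induction. The bound at step $t$ gives $\|X^t-X^*\|\le\delta_*/3$. Since $\|X^{t+1}-X^t\|\le2\|G(X^t)\|$, Theorem 1(ii) gives (9) at step $t+1$. ∎

## 5 Proof of the descent inequality

We first prove (9) for polynomial Gaussian kernels, with a constant independent of their degree $D$. We then show that a matrix of small gain is close to a sampled polynomial kernel.

In this section, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ with $\tau,\kappa,D$ fixed, uniformly in everything else. The constants $c,C$ do not depend on $D$.

### 5.1 The mask and the sample

The first proposition combines a spectral bound from deterministic completion [18] with moment matching on an interval, as used in [19].

**Proposition 1.** *There is $\mu=\mu(\tau,\kappa)\in(0,1/2]$ such that, for large $k$, every kernel $Z$ of rank at most $2k^\kappa$ satisfies*

$$\|1_\Omega Z\|^2\ge2\mu\|Z\|^2-k^{-11\kappa}\|Z\|_4^2. \tag{11}$$

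*This holds for Gaussian kernels. Under Assumption 1 it holds for matrices, together with $\sqrt k/2\le|a_i|,|b_j|\le2\sqrt k$, outside an event of probability $O((m+n)e^{-ck})$.*

*Proof.* Let $q=50\kappa$ and $\mathcal I=(2\tau,2\tau+1)$, and let $z\sim N(0,1)$. By the Riesz representation theorem, there is a polynomial $w$ such that $\mathbb E[w(z)1_{\mathcal I}(z)u(z)]=\mathbb E\,u(z)$ for all polynomials $u$ of degree below $q$. Set

$$2\mu=1/\sup_{\mathcal I}|w|\le1,\qquad \rho=2\mu(w1_{\mathcal I}-1).$$

Then $|\rho|\le2$, and $\rho$ has no Hermite component of degree below $q$. For $|a|\ge\sqrt k/2$,

$$1_\Omega(a,b)\ge2\mu+\rho(\langle\hat a,b\rangle). \tag{12}$$

Hence $1_\Omega\ge2\mu+R$ everywhere, where $R=\rho(\langle\hat a,b\rangle)-1_{|a|<\sqrt k/2}$. The indicator has exponentially small norm. By Mehler's formula and (8) with the variables exchanged, the fourth powers of the singular values of the first term sum to at most $16\,\mathbb E\langle\hat a,\hat a'\rangle^{2q}=O(k^{-q})$. Therefore $\|R\|_{\rm op}=O(k^{-q/4})$.

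For matrices, the bounds on $|a_i|,|b_j|$ are chi-square tail bounds, and they make the indicator vanish. The sum of fourth powers for the sampled first term has expectation $O(k^{-q}+1/m+1/n)$. It changes by $O(1/m)$ when one $a_i$ changes, and by $O(1/n)$ when one $b_j$ changes. The bounded differences inequality [20] gives the same bound on $\|R\|_{\rm op}$ with probability at least $1-e^{-k}$.

The pointwise square $Z^2$ has rank at most $4k^{2\kappa}$, so $\|Z^2\|_*\le2k^\kappa\|Z\|_4^2$. Now $|\langle R,Z^2\rangle|\le\|R\|_{\rm op}\|Z^2\|_*$ proves (11). ∎

**Proposition 2.** *Fix $D$, and let $C_0$ be large in terms of $D$. Outside an event of probability $O((m+n)e^{-ck})$, the following holds for both samples $(a_i)$ and $(b_j)$. Let $u,v\in\mathcal P_{2D}$ have Gaussian norm at most $1$, let $\ell$ be affine, and let $\varphi=g(u,\ell)+v$ or $\varphi=1_{\ell>0}u$. Then the sample means of $\varphi^2$ and $\varphi^4$ are within $1/k$ of their Gaussian means.*

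*Proof.* Let $q\in\{2,4\}$. Since $|\varphi|\le|u|+|v|$, there is $B=k^{O(1)}$, with $B\ge k^2$, that bounds $\varphi^q$ on the ball of radius $2\sqrt k$. This ball contains the samples. By hypercontractivity, capping $\varphi^q$ at $B$ changes its Gaussian mean by $O(1/B)$.

Each set $\{\varphi^q>s\}$ is a Boolean combination of at most five polynomial inequalities of degree at most $8D$. These sets form a class of VC dimension $\mathcal V=k^{O(1)}$. By the Vapnik–Chervonenkis inequality [20], their empirical and Gaussian probabilities differ by $O(\sqrt{(\mathcal V\log m+k)/m})$ uniformly, with probability at least $1-e^{-k}$. This is at most $1/(k^2B)$ for large $C_0$. Integrate over $s\in[0,B]$. The second sample is treated in the same way. ∎

Taking $u=0$ shows that sampling preserves the $L^2$ norm on $\mathcal P_{2D}$ up to a factor $1+o(1)$. This gives the bounds on $X^*$ in Theorem 1. Polarization and the positive homogeneity of $g$ also show that the sample and Gaussian means of $g(u,\ell)v$ differ by at most $\|u\|\|v\|/k$.

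### 5.2 Polynomial kernels

**Lemma 3.** *For $S,Z\in\mathcal H_D$,*

$$|\langle(1_\Omega-p)S,Z\rangle|=O(k^{-1/2})\big(\|S\|\|Z\|_*+\|S\|_*\|Z\|\big).$$

*The term $\|S\|_*\|Z\|$ can be omitted if $S$ is affine in $a$ and $\Pi_0Z=0$, or if $S$ is affine in $b$ and $Z\Pi_0=0$.*

*Proof.* Given $b$, the mask is a function of $z=\langle a,\hat b\rangle$ with mean $p_b=\mathbb P(z>\tau\sqrt k/|b|)$. Since $\|p_b-p\|_4=O(k^{-1/2})$, hypercontractivity lets us replace $p$ by $p_b$.

Let $\bar Z$ be the average of $Z$ over $z$, with $b$ and the rest of $a$ fixed. For unit-norm $u,v\in\mathcal P_D$, we have $\|v(b)\langle\hat b,\nabla u(a)\rangle\|=O(k^{-1/2})$. Poincaré's inequality and the SVD of $Z$ give

$$\|Z-\bar Z\|\le\|\langle\hat b,\nabla_aZ\rangle\|=O(k^{-1/2})\|Z\|_*.$$

The same holds for $S$. By independence, $\langle(1_\Omega-p_b)\bar S,\bar Z\rangle=0$, which proves the first claim.

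If $S$ is affine in $a$, then $S-\bar S=\beta(b)z$ for some function $\beta$. If also $\Pi_0Z=0$, then $\mathbb E_a\bar Z=0$, and independence gives $\langle(1_\Omega-p_b)\beta z,\bar Z\rangle=0$. The other case is symmetric. ∎

**Proposition 3.** *There is $\varepsilon_0=\varepsilon_0(\tau,\kappa)>0$ with the following property. Fix $D\ge1$, let $k$ be sufficiently large, and let $r_*\le r\le k^\kappa$. Define the gain using $\mathcal H=\mathcal H_{2D}$. Then every $X\in\mathcal H_D$ of rank at most $r$ satisfies $\Gamma(X)\ge\varepsilon_0^2\|X-X^*\|^2$.*

*Proof.* Use the notation of Lemma 1 and write $\Gamma(X)=\varepsilon^2\delta^2$. We may assume $\delta>0$ and $\varepsilon\le\mu/4$. By (11) and hypercontractivity,

$$\|1_\Omega Z\|^2\ge\mu\|Z\|^2\qquad(Z\in\mathcal H_D,\ \operatorname{rank}Z\le2k^\kappa). \tag{13}$$

In particular, $\langle G,\Delta\rangle\ge\mu\delta^2$. Put $X_\mu=X-\mu\Delta$. Lemma 1(iii) gives $\operatorname{dist}(X_\mu,\mathcal R)\ge\mu^2\delta/4$. It therefore suffices to prove

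$$\operatorname{dist}(X_\mu,\mathcal R)\le(C\sqrt\varepsilon+o(1))\delta. \tag{14}$$

Throughout the proof, $\theta=1/\log k$.

**Step 1: bounds on $\delta$ and $r$.** Let $X_\perp^*=P^\perp X^*Q^\perp=-P^\perp\Delta Q^\perp$. By (7),

$$|\langle G,X_\perp^*\rangle|\ge\mu\delta^2/2, \tag{15}$$

so $\|X_\perp^*\|\ge\mu\delta/2$. On the other hand, $\|X_\perp^*\|_*\le\delta^2$ by Lemma 1(iv), and $\|X_\perp^*\|\le\|X^*\|\le C\sqrt k$. Thus $c\le\delta\le C\sqrt k$.

Fix $\xi>0$ with $2\xi+(\mu^2/16+6\xi)^{1/2}<\mu/2$, and let $j=\lceil\delta^2/\xi^2\rceil$. Suppose $r-r_*\ge j/\xi^2$. Since $\sum_{i>r_*}\sigma_i(X)^2\le\delta^2$, the best rank-$(r-j)$ approximation $X'$ of $X$ is within $\xi\delta$ of $X$. The best rank-$j$ approximation $Z$ of $X_\perp^*$ has norm at most $\delta$ and error at most $\delta^2/\sqrt j\le\xi\delta$. The line $X'+sZ$ lies in $\mathcal R$. Lemma 1(i) and (ii) now give

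$$|\langle G,X_\perp^*\rangle|\le\big(2\xi+(\varepsilon^2+6\xi)^{1/2}\big)\delta^2,$$

contradicting (15). Hence $r-r_*\le C\delta^2$, and in particular $r\le Ck$.

**Step 2: the case $\delta\ge k^{2/5}$.** Identify linear functions of $a$ with vectors in $\mathbb R^k$. Let $\Lambda$ project onto the left singular vectors of $\Pi_1\Delta$ with singular value greater than $\theta^{-2}$. Then $\operatorname{rank}\Lambda\le\theta^4\delta^2$. Write

$$Z=(\Pi_{\ge2}+\Lambda)\Delta,\qquad \Delta-Z=h(b)+\langle a,d(b)\rangle.$$

Here $\Lambda d=0$ and $\|\mathbb E\,dd^T\|_{\rm op}\le\theta^{-4}$. The function $s=(h^2+|d|^2)^{1/2}$ satisfies $\|s\|_q=O(\delta)$ for each fixed $q$.

Since $Z=(\Pi_{\ge2}+\Lambda)X-\Lambda X^*$, we have $\|ZQ^\perp\|\le\theta^2\delta$. By (13), (4) and (7),

$$\mu\|Z\|^2\le\langle G(X)-G(X-Z),Z\rangle\le(2\varepsilon+o(1))\delta^2+|\langle G(X-Z),Z\rangle|. \tag{16}$$

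We show that the last term is $o(\delta^2)$.

Let $d_\perp=d-\langle d,\hat b\rangle\hat b$. Where $|d_\perp|>\theta\delta$, put $e=d_\perp/|d_\perp|$ and $\tilde d=d$. Elsewhere put $e=0$ and $\tilde d=d-d_\perp$. The kernel $K=g(h+\langle a,\tilde d\rangle,X^*)$ is within $\theta\delta$ of $G(X-Z)$. It satisfies the hypothesis of Lemma 2 with $E_b=\operatorname{span}(\hat b,e)$. With primes denoting evaluation at $b'$,

$$\chi\le|\langle\hat b,\hat b'\rangle|+|\langle e,\hat b'\rangle|+|\langle\hat b,e'\rangle|+|\langle e,e'\rangle|.$$

The first three terms have $L^8$ norm $O(k^{-1/2})$. For the fourth, expand

$$\langle d_\perp,d_\perp'\rangle=\langle d,d'\rangle-\langle d,\hat b\rangle\langle\hat b,d'\rangle-\langle d',\hat b'\rangle\langle d_\perp,\hat b'\rangle.$$

We have $\mathbb E\langle d,d'\rangle^2\le\theta^{-4}\delta^2$, so hypercontractivity gives $\|\langle d,d'\rangle\|_8=O(\theta^{-2}\delta)$. The other two products have $L^8$ norm $O(\delta^2k^{-1/2})$. Dividing by $\theta^2\delta^2$, we obtain

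$$\|\chi\|_8=O(\theta^{-4}\delta^{-1}+\theta^{-2}k^{-1/2})=O(k^{-1/3}).$$

Lemma 2 now gives $|\langle K,\Pi_{\ge2}\Delta\rangle|=O(k^{1/4-1/3}\delta^2)=o(\delta^2)$.

The linear part of $K(\cdot,b)$ is a vector in $E_b$ of length at most $s$. Since $\Lambda d=0$, we have $|\Lambda e|\le s|\Lambda\hat b|/(\theta\delta)$. Also $\|\Lambda\hat b\|_4=O(\sqrt{\operatorname{rank}\Lambda/k})=O(\theta^2)$. Hence $\|\Lambda K\|=O(\theta\delta)$, and $\langle K,\Lambda\Delta\rangle=o(\delta^2)$.

Thus (16) yields $\|\Pi_{\ge2}X_\mu\|\le\|Z\|\le(C\sqrt\varepsilon+o(1))\delta$. The kernel $\Pi_{\le1}X_\mu$ has rank at most $k+1$ and norm $O(\sqrt k)$. Truncating it to rank $k$ costs $O(1)=o(\delta)$. This proves (14).

**Step 3: the case $\delta<k^{2/5}$.** By (5) and hypercontractivity,

$$\|G-1_\Omega\Delta\|\le\|\Delta\|_4\,\mathbb P(|X^*|\le|\Delta|)^{1/4}=o(\delta). \tag{17}$$

Indeed, $X^*/\sqrt k$ converges in law to $N(-\tau,1)$, while $\Delta/\sqrt k\to0$ in probability.

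Let $P_*$ project onto the column space of $X^*$. By Step 1,

$$\|P_*^\perp P\|^2=\operatorname{rank}P-r_*+\|P^\perp P_*\|^2\le r-r_*+\delta^2\le C\delta^2.$$

Since $\Pi_{\ge2}\Delta\Pi_{\ge2}=(\Pi_{\ge2}P)(X\Pi_{\ge2})$, it follows that

$$\|\Pi_{\ge2}\Delta\Pi_{\ge2}\|_*\le C\delta^2. \tag{18}$$

*The constant components.* Suppose first that $\tau=0$. Write $\Pi_0X=\Pi_0\Delta=h(b)$ and $z=\langle a,\hat b\rangle$, and set $T=h(b)(1-\sqrt{2/\pi}\,z)$. By hypercontractivity, $T$ is within $o(\|h\|)$ of

$$T'=h(b)-\sqrt{2/(\pi k)}\,h(b)X(a,b)\in\mathcal H_{2D}.$$

The first term of $T'$ has its rows in the row space of $X$. The second has its columns in the column space of $X$. So $P^\perp T'Q^\perp=0$, and (7) and (17) give

$$|\langle\Delta,1_\Omega T\rangle|\le(C\varepsilon+o(1))\delta\|h\|.$$

The function $1_{z>0}(1-\sqrt{2/\pi}\,z)$ has mean $\frac12-\frac1\pi$ and is orthogonal to $z$. Lemma 2 with $E_b=\operatorname{span}(\hat b)$ therefore gives

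$$\langle\Delta,1_\Omega T\rangle=\big(\tfrac12-\tfrac1\pi\big)\|h\|^2+O(k^{-1/4}\delta\|h\|).$$

Comparing these estimates, and repeating the argument with $a$ and $b$ exchanged, we get

$$\|\Pi_0X\|+\|X\Pi_0\|\le(C\varepsilon+o(1))\delta\qquad(\tau=0). \tag{19}$$

Now let $\tau\ge0$, and let $Q'$ project onto the row space of any kernel within $\delta$ of $X^*$. Then

$$\|\Pi_1Q'^\perp\|^2+\tau^2k\|\Pi_0Q'^\perp\|^2=\|X^*Q'^\perp\|^2\le\delta^2.$$

Together with (19) when $\tau=0$, this gives

$$\|\Pi_1Q'^\perp\|\le\delta,\qquad\|\Pi_{\ge2}X\Pi_0Q'^\perp\|\le(C\varepsilon+o(1))\delta. \tag{20}$$

*The nonlinear components.* Let $N=\Pi_{\ge2}X\Pi_{\ge1}=\Pi_{\ge2}\Delta\Pi_{\ge1}$. Let $\Lambda$ now project onto its left singular vectors with singular value greater than $\theta$. Put $Z=\Lambda N$ and $N_0=N-Z$. Then

$$\|Z\|_*\le\delta^2/\theta,\qquad\|N_0\|_{\rm op}\le\theta,\qquad\langle\Delta,Z\rangle=\|Z\|^2.$$

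We have $ZQ^\perp=-\Lambda\Pi_{\ge2}X\Pi_0Q^\perp$. Thus (7), (17) and (20) give

$$\langle1_\Omega\Delta,Z\rangle\le(C\varepsilon+o(1))\delta^2.$$

Apply Lemma 3 to each term of

$$\Delta=\Pi_{\le1}\Delta+\Pi_{\ge2}\Delta\Pi_{\le1}+\Pi_{\ge2}\Delta\Pi_{\ge2}.$$

The first term is affine in $a$, the second is affine in $b$, and the third satisfies (18). Hence

$$\langle1_\Omega\Delta,Z\rangle=p\|Z\|^2+O(k^{-1/2}\delta^3/\theta)=p\|Z\|^2+o(\delta^2).$$

It follows that $\|Z\|\le(C\sqrt\varepsilon+o(1))\delta$.

*A nearby kernel of rank $r_*$.* Let $Q'$ project onto the row space of $P_*X_\mu$, a kernel within $\delta$ of $X^*$. Then $X_\mu Q'\in\mathcal R$ and $X_\mu Q'^\perp=(1-\mu)P_*^\perp XQ'^\perp$. Decompose

$$P_*^\perp X=Z+N_0\Pi_1+N_0\Pi_{\ge2}+\Pi_{\ge2}X\Pi_0+1_{\tau=0}\,\Pi_0X,$$

and multiply on the right by $Q'^\perp$. The first term was just bounded. By (20), the second has norm at most $\theta\delta$. By (18), the third satisfies

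$$\|N_0\Pi_{\ge2}\|^2\le\theta\|N_0\Pi_{\ge2}\|_*\le C\theta\delta^2.$$

The last two terms are bounded by (20) and (19). This proves (14). ∎

### 5.3 From kernels to matrices

**Lemma 4.** *For every $D\ge1$ and $\xi>0$ there is $D'\ge D$, independent of $k$, such that $\|\Pi_{>D'}g(u,\ell)\|\le\xi\|u\|$ for all $u\in\mathcal P_D$ and all nonconstant affine $\ell$.*

*Proof.* Let $\varphi=g(u,\ell)$, and let $a,\tilde a$ have correlation $1-t$. Mehler's formula gives

$$\|\Pi_{>1/t}\varphi\|\le\|\varphi(a)-\varphi(\tilde a)\|,\qquad\|u(a)-u(\tilde a)\|\le\sqrt{2Dt}\,\|u\|.$$

By (4) and (5),

$$\|\varphi(a)-\varphi(\tilde a)\|\le\sqrt{2Dt}\,\|u\|+\|u\|_4\Big\|\min\Big(1,\frac{|\ell(a)-\ell(\tilde a)|}{|\ell(a)|}\Big)\Big\|_4.$$

In the last factor we may scale $\ell$ to variance $1$. Then $\ell(a)-\ell(\tilde a)\sim N(0,2t)$ and $\mathbb P(|\ell(a)|\le t^{1/4})\le t^{1/4}$. So this factor tends to zero with $t$, uniformly in $\ell$. Since $\|u\|_4\le3^{D/2}\|u\|$, it remains to choose $t$ small. ∎

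The next argument uses the pigeonhole principle over scales, as in regularity lemmas [12].

**Proof of Theorem 1(i).** Choose a small $\xi>0$ in terms of $\mu$ and $\varepsilon_0$. Starting from $D_0=1$, let $D_{l+1}$ be the degree that Lemma 4 gives for $(D_l,\xi)$. Put $L=\lceil\xi^{-2}\rceil$ and $D=D_L$. Take $C_0$ large enough for Propositions 1–3 with this $D$, and for the stated probability.

Suppose $X$ satisfies the hypotheses but $\Gamma(X)\le\xi^2\delta^2$. Delete its singular values below $k^{-2\kappa}$. This changes $X$ by at most $k^{-3\kappa/2}=o(\delta)$ and does not increase $\|X\|_{\rm rc}$. By Cauchy–Schwarz applied to the SVD, the remaining matrix has entries at most $k^{2\kappa}\|X\|_{\rm rc}^2$ in absolute value. By Lemma 1(ii), we may therefore assume

$$|X_{ij}|\le k^{4\kappa},\qquad\delta\ge k^{-\kappa}/2,\qquad\Gamma(X)\le4\xi^2\delta^2.$$

Let $\widehat\Pi_l$ project $\mathbb R^m$ orthogonally onto the sampled polynomials of degree at most $D_l$. By orthogonality, some $l<L$ satisfies

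$$\|(\widehat\Pi_{l+1}-\widehat\Pi_l)\Delta\|\le\xi\delta.$$

Put $Z=\widehat\Pi_l^\perp X=\widehat\Pi_l^\perp\Delta$. The columns of $X-Z$ are sampled polynomials, so Proposition 2 gives $\|Z\|_4=O(k^{4\kappa})$.

Each column of $G(X-Z)$ is the sample of some $g(u,\ell)$, where $u\in\mathcal P_{D_l}$ represents the corresponding column of $\widehat\Pi_l\Delta$. Lemma 4 and Proposition 2 give $\|\widehat\Pi_{l+1}^\perp G(X-Z)\|\le3\xi\delta$. Since $\|G(X-Z)\|\le\delta$, we get $|\langle G(X-Z),Z\rangle|\le4\xi\delta^2$. Lemma 1(i) gives $|\langle G(X),Z\rangle|\le2\xi\delta^2$. By (11) and (4),

$$2\mu\|Z\|^2\le\langle G(X)-G(X-Z),Z\rangle+O(k^{-3\kappa})\le(6\xi+o(1))\delta^2.$$

The same argument applies on the right. Projecting both sides of $X$ onto sampled polynomials of degree at most $D$ thus gives a matrix $X'$ with

$$\|X'-X\|\le C\sqrt\xi\,\delta,\qquad\Gamma(X')\le C\sqrt\xi\,\delta^2. \tag{21}$$

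Projecting each factor of $X$ shows that $X'$ is the sample of a kernel in $\mathcal H_D$ of rank at most $r$. Let $\delta'$ be the Gaussian distance of this kernel from $X^*$. Proposition 3 supplies $X''\in\mathcal H_{2D}$ of rank at most $r$ such that, in the Gaussian setting,

$$2\langle G(X'),X'-X''\rangle-\|X'-X''\|^2\ge\varepsilon_0^2\delta'^2.$$

In particular, $\|X'-X''\|\le2\delta'$. Apply the consequences of Proposition 2 first in $a$ and then in $b$, using Cauchy–Schwarz. Sampling changes each term above, and $\delta'^2$ itself, by $o(\delta'^2)$. For small $\xi$ we have $\delta'\ge\delta/2$, so the matrix $X'$ has gain at least $\varepsilon_0^2\delta^2/8$.

Neither $\varepsilon_0$ nor the constant in (21) depends on $D$. A sufficiently small $\xi$ therefore gives a contradiction. ∎

**Proof of Theorem 1(ii).** Let $P_*,Q_*$ project onto the column and row spaces of the matrix $X^*$. We first show that

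$$\|1_\Omega Z\|^2\ge2\mu-o(1)\qquad\text{if }\|Z\|=1\text{ and }P_*^\perp ZQ_*^\perp=0. \tag{22}$$

The rows of $Z_1=P_*^\perp Z$ are affine in $b$, and the columns of $Z_2=P_*Z$ are affine in $a$. Let $Z_1'$ keep those rows of $Z_1$ whose root mean square exceeds $k^2$. They form a fraction at most $k^{-4}$ of all rows. Define $Z_2'$ from the columns of $Z_2$ in the same way, and put $Z_0=Z-Z_1'-Z_2'$.

On the sample, an affine function is bounded by $3\sqrt k$ times its root mean square. So $Z_0$ has entries $O(k^{5/2})$ and rank at most $2k+2$. By (11), $\|1_\Omega Z_0\|^2\ge2\mu\|Z_0\|^2-o(1)$.

In (12), the function $\rho(\langle\hat a,\cdot\rangle)$ is orthogonal to quadratic polynomials. Proposition 2, applied row by row, therefore gives the same lower bound for $Z_1'$. By symmetry it holds for $Z_2'$.

The part of $Z_2$ in the selected rows has squared norm at most $9k\cdot k^{-4}$, and likewise for $Z_1$ in the selected columns. Hence the pairwise inner products of $Z_0,Z_1',Z_2'$ are $o(1)$, with or without the mask. This proves (22).

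Now let $X,X'$ be as in the theorem, and put $E=X-X'$. Let $P$ project onto the column space of $X$, and $Q'$ onto the row space of $X'$. Then $E=PE+P^\perp EQ'$. The nonzero singular values of $X$ and $X'$ are at least $1/2$, so $\|P_*^\perp P\|_{\rm op}$ and $\|Q'Q_*^\perp\|_{\rm op}$ are at most $2\delta_*$. Thus $\|P_*^\perp EQ_*^\perp\|\le4\delta_*\|E\|$. For small $\delta_*$, (22) gives (10).

Finally, let $r=r_*$. By (10), (4), (7) and Lemma 1(iv),

$$\mu\delta^2\le\langle G(X),\Delta\rangle\le2\Gamma(X)^{1/2}\delta+2\delta^3.$$

Since $\delta\le\mu/8$, this gives $\Gamma(X)\ge\mu^2\delta^2/16$. ∎

## 6 Conclusion

For planted Gaussian data of any fixed density at most $1/2$, and for ranks satisfying Assumption 1, the lightly regularized ReLU-NMD model has no spurious local minima at the exact rank. This holds although the loss can be far too ill-conditioned for general landscape theorems. The Tikhonov term keeps stationary points polynomially bounded, and the randomness of the factors then rules out spurious ones.

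The results have several limits. The constant $C_0$ produced by the proof is very large, so they are asymptotic. Above the exact rank we obtain an error bound, but not global optimality. Theorem 3 gives no rate and does not cover extrapolation. The sparsified factors and nonsmooth regularizers used in [4] are not treated. It also remains to determine the landscape for bounded $k$, and for densities that decay polynomially with the matrix size.
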